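# On the Maximum Principle for Elastic Stresses and its Dependence on the Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

The reliability functional for low cycle fatigue evaluates the stress on the surface of a component, while the one for ceramics evaluates it in the volume. We ask how far the peak stress in the volume can exceed the peak stress on the surface. The setting is homogeneous isotropic linear elasticity on bounded $C^3$ domains in $\mathbb R^3$, without volume forces and with arbitrary surface loads.

For convex bodies the ratio of the two peaks is bounded by an absolute constant. For general bodies no such constant exists. Consider the bodies of diameter at most one whose boundary is an $M$-Lipschitz graph at scale $\delta$, with $M\ge1$ fixed. We prove that the largest ratio in this class has the exact order $\sqrt{\log(1/\delta)}$ as $\delta\to0$. The upper bound comes from estimating a material derivative of the stress trace. The lower bound is reached by smooth rods that are loaded along a corrugated surface.

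## Introduction

On 28 October 2016 a turbine disk burst during the take-off run of an airliner in Chicago. The investigation traced the failure to low cycle fatigue (LCF) cracks that had started below the surface [18]. In that case a material flaw was responsible. This paper asks whether shape and load alone can move the danger into the interior.

**Historical background and recent work**

In 1930 Pólya [20] asked whether the most heavily loaded point of an elastic body lies on its surface, and showed that it need not. One therefore looks for maximum principles with a constant; see the surveys [14, 22]. For the displacement, such a principle was proved by Fichera [11] on smooth domains and by Dahlberg and Kenig [9] on Lipschitz domains in $\mathbb R^3$. Biharmonic analogues are due to Pipher and Verchota [19] and, more recently, Zhuge [23].

Applied to derivatives, [9] bounds the stress by the boundary values of the full displacement gradient. This is not a maximum principle for the stress, because bounded stress does not imply bounded rotation. In $L^2$ the rotation is controlled by the boundary Korn inequality of Dahlberg, Kenig and Verchota [10]; see [16] for related $L^p$ theory. The constants in these results depend on the domain. We know of no earlier work that decides whether the constant for the peak stress must depend on the shape, or that determines its growth.

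**Motivation**

Bittner's thesis [2] treats two failure models within one shape calculus: the surface functional $J^{\rm lcf}$ of [13] and the volume functional $J^{\rm cer}$ of [3]. Its estimates are made uniform in the shape by cone and hemisphere conditions. Once the two functionals stand side by side, it is natural to ask whether a safe surface guarantees a safe interior, and how the answer depends on the height of the cones.

**Outline and contributions**

*Chapter 1* introduces the functionals, the admissible shapes and the worst ratio $P(\Omega)$ of interior to surface peak stress in the absence of volume forces.

*Chapter 2* bounds the difference between the stress and the harmonic extension of its surface values by an integral of the Green function.

*Chapter 3* estimates this integral for $C^3$ shapes.

- For convex shapes, $P(\Omega)$ is at most an absolute constant (Theorem 3.1).
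- For shapes of diameter at most one that are $M$-Lipschitz at scale $\delta$, we have $P(\Omega)\le C(M)+C\sqrt{\log(1/\delta)}$ (Theorem 3.4).

*Chapter 4* uses duality to find plane stress fields that are small on a corrugated curve and large inside it.

*Chapter 5* turns these fields into three-dimensional components.

- The order $\sqrt{\log(1/\delta)}$ is attained, on a fixed fraction of the volume, by suitable shapes under suitable surface loads (Theorems 5.1 and 5.2).
- Consequently, for ceramic Weibull moduli above two, the surface stress can tend to zero uniformly while the ceramic failure probability tends to one (Corollary 5.3).

*Chapters 6 and 7* contain open questions and conclusions. The quoted theorems are stated in the Appendix.

## 1 Reliability Functionals and Admissible Shapes

A *shape* is a bounded domain $\Omega\subset\mathbb R^3$ of class $C^3$, with boundary $\Gamma$ and outward normal $\vec n$. We fix Lamé coefficients $\lambda,\mu>0$ and put $\nu=\lambda/(2\lambda+2\mu)$. The stress, its trace and the von Mises stress are
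$$\sigma(u)=\lambda\operatorname{div}(u)I+\mu(Du+Du^\top),\qquad \theta=\operatorname{tr}\sigma,\qquad \sigma_v=\sqrt{3/2}\,|\sigma-\theta I/3|,$$
where $|\cdot|$ is the Frobenius norm. The state equation of [2] is
$$-\operatorname{div}\sigma(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \sigma(u)\vec n=g\ \text{ on }\Gamma_N=\Gamma\setminus\Gamma_D. \tag{P}$$
With Weibull moduli $m$ and $\bar m$, the reliability functionals are
$$J^{\rm lcf}=\int_\Gamma N_{det}(\sigma_v)^{-m}\,dS,\qquad J^{\rm cer}=\frac1{4\pi}\int_\Omega\int_{\mathbb S^2}\Big(\frac{(\mathfrak n\cdot\sigma\mathfrak n)^+}{\sigma_0}\Big)^{\bar m}dS(\mathfrak n)\,dx .$$
The ceramic failure probability is $1-e^{-J^{\rm cer}}$. The deterministic life $N_{det}$ is decreasing and tends to infinity as $\sigma_v\to0$.

For large stress, the Neuber and Ramberg–Osgood laws give a strain of order $\sigma_v^{2/(1+\hat n)}$. The Coffin–Manson–Basquin law makes this strain comparable to $N_{det}^{\hat c}$, where $\hat c<0$. Hence
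$$N_{det}(\sigma_v)^{-m}\asymp\sigma_v^{\,p}\quad(\sigma_v\to\infty),\qquad p=\frac{2m}{|\hat c|(1+\hat n)}. \tag{1.1}$$
For the aluminium alloy in [2], $p\approx6.3$.

**Definition 1.1 (Pólya Constant).** An *equilibrium* is a field $u\in C^2(\overline\Omega,\mathbb R^3)$ with $\operatorname{div}\sigma(u)=0$. We denote by $P(\Omega)$ the least number such that all equilibria satisfy
$$\max_{\overline\Omega}|\sigma(u)|\le P(\Omega)\max_\Gamma|\sigma(u)| .$$

**Definition 1.2 (Admissible Shapes).** Let $M\ge1$ and $0<\delta\le1$. The class $\mathcal O(M,\delta)$ consists of the shapes of diameter at most one with the following property. For each $y\in\Gamma$ there are orthonormal coordinates centred at $y$ and an $M$-Lipschitz function $\phi$ with $\phi(0)=0$ such that
$$\Omega\cap B_\delta(y)=\{z_3>\phi(z_1,z_2)\}\cap B_\delta(y).$$

This is the graph form of the uniform cone property [6], with cones of height comparable to $\delta$. No constant below depends on the $C^3$ norm of the boundary. Note also that $P(\Omega)$ is invariant under dilations.

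## 2 Interior Stress and Harmonic Extension

In this chapter $C$ is an absolute constant.

**Notation.** Let $d=\operatorname{dist}(\cdot,\Gamma)$. Fix $x\in\Omega$ and put $d_x=d(x)$ and $B=B_{d_x/4}(x)$. Let $G$ be the Dirichlet Green function of $-\Delta$ with pole $x$. It is $C^2$ up to $\Gamma$, and $\nabla G\neq0$ on $\Gamma$ by Hopf's lemma. The harmonic measure is $d\omega=|\nabla G|\,dS$, and the harmonic extension of $F|_\Gamma$ is $\mathcal HF(x)=\int_\Gamma F\,d\omega$.

Comparison with $\mathbb R^3$ and with $B_{d_x}(x)$ gives
$$G(z)\le\frac1{4\pi|z-x|}\ \text{ in }\Omega,\qquad G\ge\frac1{4\pi d_x}\ \text{ in }B_{d_x/2}(x). \tag{2.1}$$
For $z\in\Omega\setminus B$, the triangle inequality and the gradient estimate for positive harmonic functions give
$$d(z)\le5|z-x|,\qquad |\nabla G(z)|\le15\,G(z)/d(z). \tag{2.2}$$

**Lemma 2.1.** *For every equilibrium and every constant symmetric matrix $A$,*
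$$A:(\sigma-\mathcal H\sigma)(x)=-\frac1{1+\nu}\int_\Omega A\nabla G\cdot\nabla\theta,\qquad 2\int_\Omega G|\nabla\theta|^2=\mathcal H(\theta^2)(x)-\theta(x)^2 .$$

*Proof.* Differentiating the Lamé system gives Beltrami's equations
$$\Delta\theta=0,\qquad (1+\nu)\Delta\sigma+D^2\theta=0 .$$
For $s\in C^1(\overline\Omega)$, Green's formula reads $\int_\Omega\nabla G\cdot\nabla s=s(x)-\mathcal Hs(x)$.

Take $s=A:\sigma$. The bounded field $\nabla s+(1+\nu)^{-1}A\nabla\theta$ is divergence free. Since $G\in W^{1,1}_0(\Omega)$, this field is orthogonal to $\nabla G$, which proves the first identity. For the second, take $s=\theta^2$ and integrate by parts. ∎

**Remark 2.2.** Move $\Omega$ with the velocity $V(z)=Az/2$, transport the boundary values of $\theta$, and extend them harmonically. The material derivative solves $\Delta\dot\theta=A:D^2\theta$ with $\dot\theta=0$ on $\Gamma$. Thus $A:(\sigma-\mathcal H\sigma)=-\dot\theta/(1+\nu)$, and our task is a sup norm estimate for a material derivative.

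The next result is a bilinear estimate in the spirit of Dahlberg [8], weighted with the Green function.

**Proposition 2.3.** *Let $\eta:\overline\Omega\to[0,1]$ be Lipschitz, with $\eta=0$ on $B$ and $\nabla G\ne0$ on $\operatorname{supp}\eta$. Put*
$$E(\eta)=\int_{\Omega\setminus B}\Big((1-\eta)^2\frac{|\nabla G|^2}G+G|\nabla\eta|^2+\eta^2G\frac{|D^2G|^2}{|\nabla G|^2}\Big).$$
*Then every equilibrium satisfies*
$$|\sigma(x)|\le C\big(1+\sqrt{E(\eta)}\big)\,\big(\mathcal H(|\sigma|^2)(x)\big)^{1/2}.$$

*Proof.* By Lemma 2.1 it suffices to show, for $|A|=1$, that
$$\Big|\int_\Omega A\nabla G\cdot\nabla\theta\Big|\le C\big(1+\sqrt{E(\eta)}\big)\Big(\int_\Omega G|\nabla\theta|^2\Big)^{1/2}. \tag{2.3}$$

In $B$ we have $|\nabla G|\le C|z-x|^{-2}$, so $B$ contributes at most $Cd_x\sup_B|\nabla\theta|$. Since $|\nabla\theta|^2$ is subharmonic, (2.1) bounds this by $C(\int G|\nabla\theta|^2)^{1/2}$.

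For a vector field $X$ write $Q(X)=DX+DX^\top-\operatorname{div}(X)I$. Where $G$ and $\theta$ are harmonic, Rellich's identity states that
$$Q(X)\nabla G\cdot\nabla\theta=\operatorname{div}\big[(X\cdot\nabla G)\nabla\theta+(X\cdot\nabla\theta)\nabla G-(\nabla G\cdot\nabla\theta)X\big].$$
Choose $X=GY$ with $Y=\eta A\nabla G/|\nabla G|^2$. This field is Lipschitz and vanishes on $\Gamma$ and on $B$, so the right side integrates to zero. The product rule gives
$$Q(X)\nabla G=\eta A\nabla G+G\,Q(Y)\nabla G .$$
Therefore
$$\int_{\Omega\setminus B}A\nabla G\cdot\nabla\theta=\int_{\Omega\setminus B}\big((1-\eta)A\nabla G-G\,Q(Y)\nabla G\big)\cdot\nabla\theta .$$
We have $|Q(Y)\nabla G|\le C(|\nabla\eta|+\eta|D^2G|/|\nabla G|)$. The Cauchy–Schwarz inequality now yields (2.3). ∎

## 3 Maximum Principles for the Stress

### 3.1 Convex shapes

**Theorem 3.1 (Convex Shapes).** *There is an absolute constant $C$ such that $P(\Omega)\le C$ for every convex shape $\Omega$.*

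*Proof.* Rescale so that $d_x=1$, and put $k=|\nabla G|$. The function $-(z-x)\cdot\nabla G-G$ is harmonic across $x$ and nonnegative on $\Gamma$. It is therefore nonnegative in $\Omega$, so $k>0$.

Let $\eta$ be a fixed radial cutoff that vanishes on $B$ and equals one outside $B_{1/2}(x)$. By (2.1) and (2.2), the first two terms of $E(\eta)$ are bounded. By Proposition 2.3 it remains to bound $\int_{\Omega\setminus B}G|D^2G|^2/k^2$.

In an orthonormal frame with third vector $\nabla G/k$, write
$$\frac{D^2G}k=\begin{pmatrix}S&\tau\\ \tau^\top&-\operatorname{tr}S\end{pmatrix},\qquad \nabla\log k=(\tau,-\operatorname{tr}S).$$
By Theorem A.3 the $2\times2$ block $S$ is semidefinite, so $|S|\le|\operatorname{tr}S|$. Hence
$$\Delta\log k=\frac{|D^2G|^2}{k^2}-2|\nabla\log k|^2\le0 .$$
For $w=k^{-1/4}$ this implies
$$\Delta w=w\Big(\frac{|\nabla\log k|^2}{16}-\frac{\Delta\log k}4\Big)\ge\frac w{32}\,\frac{|D^2G|^2}{k^2}.$$

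Comparison with supporting half-spaces gives $k\le1/(2\pi)$ on $\Gamma$. Since $k$ is subharmonic and bounded by $C$ on $\partial B$, we obtain $w\ge1/C$ outside $B$. Near the pole, $w=O(|z-x|^{1/2})$ and $\nabla w=O(|z-x|^{-1/2})$, so the pole does not contribute to Green's formula. Thus
$$\int_{\Omega\setminus B}G\frac{|D^2G|^2}{k^2}\le C\int_\Omega G\,\Delta w=C\int_\Gamma k^{3/4}\,dS .$$

Choose coordinates with $0\in\Gamma$, $x=e_3$ and $\Omega\subset\{z_3>0\}$. The harmonic polynomial
$$|z|^2/R^2+3(z_3/R)(1-z_3/R)$$
is a barrier on $\Omega\cap B_R(0)$. It shows that $\omega(\Gamma\setminus B_R(0))\le3/R$ for $R\ge2$.

Split $\Gamma$ into $\Gamma_0=\Gamma\cap B_2(0)$ and $\Gamma_j=\Gamma\cap\{2^j\le|z|<2^{j+1}\}$, $j\ge1$. By convexity, $\Gamma_j$ has area at most $C4^j$. Hölder's inequality gives
$$\int_{\Gamma_j}k^{3/4}\,dS\le\omega(\Gamma_j)^{3/4}|\Gamma_j|^{1/4}\le C2^{-j/4},$$
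which is summable. ∎

### 3.2 Shapes with a uniform cone property

Let $\Omega\in\mathcal O(M,\delta)$. In this section $C,c,\alpha,\kappa>0$ depend only on $M$. With $c_0$ from Theorem A.1, put
$$\ell=\tfrac14c_0\min\{\delta,d_x\}.$$

**Lemma 3.2.** *For $0<t\le\delta/2$,*
$$\int_{\{t<d\le2t\}}G\le Ct^2\min\{1,(d_x/t)^\alpha\}.$$
*Consequently $\int_{\{c\ell\le d\le\delta\}}G/d^2\le C$ for each $c=c(M)>0$.*

*Proof.* Let $w$ be the Green potential of the indicator of $\{t<d\le2t\}$, extended by zero. The integral in question is $w(x)$. The function $w$ is nonnegative, satisfies $\Delta w\ge-1$ in $\mathbb R^3$, and is subharmonic outside the closed layer.

Let $y\in\Gamma$ and $|z-y|\le s\le\delta$. The complement of $\Omega$ fills a fraction at least $\kappa$ of $B_{2s}(z)$. So the mean of $w$ over that ball is at most $(1-\kappa)\sup_{B_{3s}(y)}w$.

The maximum of $w$ is attained in the closed layer. Taking $s=2t$ there gives $\max w\le(1-\kappa)\max w+Ct^2$, hence $w\le Ct^2$. If $y$ is a boundary point nearest to $x$, the same observation gives
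$$\sup_{B_s(y)}w\le(1-\kappa)\sup_{B_{3s}(y)}w\qquad(3s\le t).$$
Iteration yields the factor $(d_x/t)^\alpha$.

For the last claim, sum over $t=2^{-j}\delta\ge c\ell/2$, $j\ge1$. Boundedly many of these $t$ are at most $d_x$, and the others give a geometric series. ∎

The next lemma links second derivatives of $G$ to a logarithmic integral of the Poisson kernel. Related estimates appear in [1].

**Lemma 3.3.** *We have $\nabla G\ne0$ on $\{d\le\ell\}$, and $\int_{\{d\le\ell\}}G|D^2G|^2/|\nabla G|^2\le C$.*

*Proof.* Fix $y\in\Gamma$ with its coordinates and put $a=y+4\ell e_3$. We first claim that
$$\int_{\Omega\cap B_{2\ell}(y)}G\frac{|D^2G|^2}{|\nabla G|^2}\le C\ell\,G(a). \tag{3.1}$$
Dilate and multiply $G$ by a constant so that $\ell=1$ and $G(a)=1$. In $\Omega\cap B_4(y)$, Theorem A.1 and (2.2) give
$$G\le C,\qquad G+|\nabla G|\le C_1\partial_3G .$$
Let $h$ be any of the three harmonic functions
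$$\partial_3G,\qquad \partial_3G+\frac{\partial_1G}{2C_1},\qquad \partial_3G+\frac{\partial_2G}{2C_1}.$$
Each is comparable to $|\nabla G|$ and positive up to $\Gamma$. Together their gradients control $D^2G$. It therefore suffices to bound $\int_{\Omega\cap B_2(y)}G|\nabla\log h|^2$.

Take a cutoff $0\le\chi\in C_c^\infty(B_3(y))$ equal to one on $B_2(y)$. Since $\Delta\log h=-|\nabla\log h|^2$, Green's formula gives
$$\int_\Omega\chi G|\nabla\log h|^2=-\int_\Omega\Delta(\chi G)\log h-\int_\Gamma\chi|\nabla G|\log h\,dS .$$
The boundary term is at most $C$, because $h\log^+(1/h)\le1$. In the volume term, $|\Delta(\chi G)|\le Ch$ and $h|\log h|\le1+h^2$. Caccioppoli's inequality bounds $\int_{\Omega\cap B_3(y)}h^2$ by $C$. This proves (3.1).

Now let $y_i$ be a maximal $\ell$-separated subset of $\Gamma$, with corresponding points $a_i$. The balls $B_{2\ell}(y_i)$ cover $\{d\le\ell\}$. The balls $B_i=B_{d(a_i)/2}(a_i)$ lie in $\{c\ell\le d\le6\ell\}$, avoid $x$, and have bounded overlap. By the mean value property, $\ell G(a_i)\le C\int_{B_i}G/d^2$. Summing over $i$ and using Lemma 3.2 completes the proof. ∎

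**Theorem 3.4 (Maximum Principle under a Cone Property).** *There is an absolute constant $C_*$ such that every equilibrium on $\Omega\in\mathcal O(M,\delta)$ satisfies*
$$|\sigma(x)|\le\Big(C(M)+C_*\sqrt{\log(1/\delta)}\Big)\big(\mathcal H(|\sigma|^2)(x)\big)^{1/2}\qquad(x\in\Omega).$$
*In particular, $P(\Omega)\le C(M)+C_*\sqrt{\log(1/\delta)}$.*

*Proof.* Let $\eta=1$ for $d\le\ell/2$ and $\eta=0$ for $d\ge\ell$, with $\eta$ affine in $d$ in between. By (2.2) and Lemmas 3.2 and 3.3,
$$E(\eta)\le C+\int_{\{d>\delta\}\setminus B}\frac{|\nabla G|^2}G .$$
On this last set, (2.1) and (2.2) give $G\le1/\delta$. Where in addition $G\le\delta^2$, the integrand is at most $225$ by (2.2), and $|\Omega|\le1$.

The flux of $\nabla G$ through almost every level set of $G$ equals one. By the coarea formula, the remaining part is at most
$$\int_{\{\delta^2<G\le1/\delta\}}\frac{|\nabla G|^2}G=\int_{\delta^2}^{1/\delta}\frac{dt}t=3\log\frac1\delta .$$
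Now apply Proposition 2.3. ∎

### 3.3 Comparison of the reliability functionals

For finite exponents we obtain the following consequence, which is close in kind to the estimates in [10, 16].

**Corollary 3.5.** *Assume (1.1) with $p\ge4$, and let $\bar m\le3p/2$. Let $\Omega\in\mathcal O(M,\delta)$, and let $u\in C^2(\overline\Omega,\mathbb R^3)$ solve (P) with Hölder continuous $f$. Then*
$$J^{\rm cer}\le C\big(1+J^{\rm lcf}+\|f\|_\infty^p+\|g\|_\infty^p\big)^{\bar m/p},$$
*where $C$ depends only on $M$, $\delta$ and the material parameters.*

*Proof.* For an equilibrium, Theorem 3.4 and Jensen's inequality give $|\sigma|^{p/2}\le C\mathcal H(|\sigma|^{p/2})$. By Theorem A.2,
$$\|\sigma\|_{L^{3p/2}(\Omega)}\le C\|\sigma\|_{L^p(\Gamma)} .$$
For general $f$, subtract the Kelvin potential of a compactly supported Hölder extension of $f$. This adds $C\|f\|_\infty$ on the right.

On $\Gamma_N$, the relation $\vec n\cdot\sigma\vec n=g\cdot\vec n$ gives $|\sigma|\le C(\sigma_v+|g|)$. On $\Gamma_D$ the tangential strain vanishes, so $|\sigma|\le C\sigma_v$. Finally, use $\sigma_v^p\le C(1+N_{det}^{-m})$, $|\Gamma|\le C$ and Hölder's inequality. ∎

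## 4 Plane Stress Fields on Corrugated Domains

In this chapter all constants are absolute. We write $\mathbb D$ for the unit disc, $\mathbb T$ for its boundary, and $\langle F\rangle_r$ for the mean of $F$ over the circle $|z|=r$.

### 4.1 The cross section

We use conformal maps whose derivative is the exponential of a lacunary series. Such maps are classical in the study of harmonic measure [15, 21]. Let $0<\epsilon\le1/12$, to be fixed in Lemma 4.2. For $N\ge1$ put $n_k=16^k$ and
$$b(\zeta)=\epsilon\sum_{k=1}^N\zeta^{n_k},\qquad \varphi(\zeta)=\int_0^\zeta e^{b},\qquad \beta=\overline{\varphi'}/\varphi'=e^{\bar b-b}.$$
From $n_k\le2(n_k-n_{k-1})$ we get $\sum_kn_kr^{n_k-1}\le2/(1-r)$. Hence, for $|\zeta|=r<1$,
$$|b'|\le\frac{2\epsilon}{1-r},\qquad |b|\le2\epsilon\log\frac1{1-r},\qquad |\varphi'|\le(1-r)^{-1/6}. \tag{4.1}$$

Let $R=1+1/n_N$. Since $R^{n_k}\le e$ and $4e\epsilon<1$, Theorem A.4 applies to $\varphi(R\,\cdot)$. So $\varphi$ is injective on $R\mathbb D$. By Koebe's theorem and (4.1), the smooth domain $S=\varphi(\mathbb D)$ satisfies $\frac14\mathbb D\subset S\subset\frac65\mathbb D$.

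### 4.2 An integral operator

Define
$$TF(z)=\frac1\pi\int_{\mathbb D}F(\zeta)\frac{1+\bar z\zeta}{\zeta(1-\bar z\zeta)^3}\,dA(\zeta).$$
The kernel equals $\sum_{n\ge1}n^2\bar z^{\,n-1}\zeta^{n-2}$. Therefore
$$T(\bar\zeta^{\,n})=\frac{(n+2)^2}{n+1}\bar z^{\,n+1}\quad(n\ge0),\qquad T(\zeta^n)=0\quad(n\ge2). \tag{4.2}$$
We use the coordinates
$$z=(1-t)e^{i\vartheta},\qquad \zeta=(1-s)e^{i(\vartheta+\psi)},\qquad |\psi|\le\pi,$$
and put $h=s+t+|\psi|$. Then $|1-\bar z\zeta|\ge ch$, so
$$|TF(z)|\le C\int_0^1\!\!\int_{-\pi}^\pi|F(\zeta)|\,h^{-3}\,d\psi\,ds . \tag{4.3}$$

**Lemma 4.1.** *Let $q$ be holomorphic in $\mathbb D$. Let $\|\cdot\|$ denote either the mean or the maximum of the modulus over $\vartheta$, and put $\gamma(\tau)=\tau\|q'((1-\tau)e^{i\vartheta})\|$. Then, for fixed $s,t,\psi$,*
$$\|q(\zeta)-q(z)\|\le4\int_{\min\{s,t\}}^{\min\{h,1\}}\gamma(\tau)\frac{d\tau}\tau .$$

*Proof.* Join $z$ to $\zeta$ by two radial segments and an arc of radius $1-\min\{h,1\}$. Each segment contributes at most the integral. The arc is present only if $h<1$, and then contributes at most $\gamma(h)$. Since $\gamma(\tau)/\tau$ is nonincreasing, $\gamma(h)\le2\int_{h/2}^h\gamma\,d\tau/\tau$. Finally, $h/2\ge\min\{s,t\}$. ∎

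**Lemma 4.2.** *There are $\epsilon$ and $k_0$, independent of $N$, such that with $a=\epsilon/20$,*
$$t\,|T\beta(z)|\ge a\qquad\text{whenever }\ t=1-|z|\in\mathcal I:=\bigcup_{k=k_0}^N\Big[\frac1{2n_k},\frac1{n_k}\Big].$$

*Proof.* Write $\beta(\zeta)=\beta(z)e^{iy}$, where $iy=(\bar b-b)(\zeta)-(\bar b-b)(z)$. Lemma 4.1 and (4.1) give
$$|e^{iy}-1-iy|\le y^2/2\le C\epsilon^2\log^2\frac h{\min\{s,t\}} .$$
Insert this in (4.3) and rescale $(s,\psi)$ by $t$. The remainder then contributes at most $C\epsilon^2/t$. Using (4.2) for the term $1+iy$, we find
$$t|T\beta(z)|\ge t|T\bar b(z)|-Ct\log(2/t)-C\epsilon^2 .$$

Let $1/(2n_k)\le t\le1/n_k$ and consider
$$\frac{T\bar b(z)}\epsilon=\sum_{j=1}^N\frac{(n_j+2)^2}{n_j+1}\bar z^{\,n_j+1}.$$
The $j$-th coefficient lies between $n_j$ and $\frac54n_j$. The term $j=k$ has modulus at least $n_k(15/16)^{17}\ge n_k/3$. The earlier terms total at most $n_k/12$. The later terms total at most $\frac54n_k\sum_{i\ge1}16^ie^{-16^i/2}\le n_k/100$.

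Hence $t|T\bar b(z)|\ge\epsilon/10$. Choose first $\epsilon$ small and then $k_0$ large. ∎

**Lemma 4.3.** *Let $q$ be holomorphic in $\mathbb D$ with $\langle|q|\rangle_r\le P$ for all $r$. Then the function $e(t)=t\,\langle|T(\beta q)-q\,T\beta|\rangle_{1-t}$ satisfies*
$$\int_0^1e(t)^2\frac{dt}t\le CP^2 .$$

*Proof.* Apply (4.3) to $F=\beta\,(q-q(z))$, recalling that $|\beta|=1$. Lemma 4.1 for means and Fubini's theorem give
$$e(t)\le C\int_0^1\Big(t\iint_{\min\{s,t\}<\tau<h}h^{-3}\,d\psi\,ds\Big)\gamma(\tau)\frac{d\tau}\tau .$$
For $\tau\le t$, the restriction $s<\tau$ bounds the bracket by $C\tau/t$. For $\tau>t$, the restriction $h>\tau$ bounds it by $Ct/\tau$. Young's inequality for the measure $dt/t$ gives
$$\int_0^1e(t)^2\frac{dt}t\le C\int_0^1(1-r)\langle|q'|\rangle_r^2\,dr .$$

The bound for the last integral is a classical inequality of Hardy and Littlewood, whose proof we recall. For a nonnegative subharmonic function $U$ that is smooth off a discrete set, Jensen's formula implies
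$$\int_0^\varrho\langle\Delta U\rangle_r\,r\log\frac\varrho r\,dr\le\sup_{r<\varrho}\langle U\rangle_r\qquad(0<\varrho\le1). \tag{4.4}$$
Since $\Delta|q|=|q'|^2/|q|$, we have $\langle|q'|\rangle_r^2\le P\langle\Delta|q|\rangle_r$. So (4.4) bounds the part $r\ge1/2$ by $2P^2$. The part $r<1/2$ follows because $\langle|q'|\rangle_r$ is nondecreasing. ∎

### 4.3 Duality

The dual objects below are bounded only in $L^1$, where the usual square function estimate fails. We replace it with a special subharmonic function, in the manner of Burkholder [4].

**Lemma 4.4.** *Let $\rho$ be real harmonic and $q$ holomorphic in $\mathbb D$. Suppose $q(0)=1$ and $\langle|\rho|\rangle_r,\langle|q|\rangle_r\le P$ for all $r$. Put*
$$Z=\{z:(1-|z|)|\nabla\rho|\ge a|q|\},\qquad \mathcal R=\big\{r\in(\tfrac12,1):\langle\mathbb 1_Z|q|\rangle_r\ge\tfrac12\langle|q|\rangle_r\big\}.$$
*Then $\int_{\mathcal R}dr/(1-r)\le CP^2$.*

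*Proof.* For $K>0$, the function $U=(\rho^2+K^2|q|^2)^{1/2}$ is the length of the harmonic map $(\rho,K\operatorname{Re}q,K\operatorname{Im}q)$. It is therefore subharmonic.

At a point with $q\neq0$, multiply $q$ by a unimodular constant to make it positive there, and put $X=K\nabla\operatorname{Re}q$. The Cauchy–Riemann equations give $|K\nabla\operatorname{Im}q|=|X|$. Thus, at that point,
$$U\Delta U=|X|^2+\frac{\big|K|q|\nabla\rho-\rho X\big|^2}{U^2}\ge\frac{|\rho X|^2+\big|K|q|\nabla\rho-\rho X\big|^2}{U^2}\ge\frac{K^2|q|^2|\nabla\rho|^2}{2U^2}. \tag{4.5}$$

The means $\langle|q|\rangle_r$ are nondecreasing and lie in $[1,P]$. For integers $0\le i\le\log_2P$ let
$$\mathcal R_i=\{r\in\mathcal R:2^i\le\langle|q|\rangle_r<2^{i+1}\}.$$
If this set is nonempty, take $\varrho=\sup\mathcal R_i$ and $K=2^{-i}P$. Then $\langle U\rangle_r\le3P$ for $r<\varrho$. For $r\in\mathcal R_i$, (4.5) and Hölder's inequality give
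$$\langle\Delta U\rangle_r\ge\frac{a^2K^2}{2(1-r)^2}\Big\langle\mathbb 1_Z\frac{|q|^4}{U^3}\Big\rangle_r\ge\frac{a^2K^2}{2(1-r)^2}\,\frac{\langle\mathbb 1_Z|q|\rangle_r^4}{\langle U\rangle_r^3}\ge\frac{c\,4^i}{P(1-r)^2}.$$

If $1-r\ge2(1-\varrho)$, then $r\log(\varrho/r)\ge(1-r)/4$. The other radii in $\mathcal R_i$ have measure at most $\log2$ with respect to $dr/(1-r)$. So (4.4) yields
$$\int_{\mathcal R_i}\frac{dr}{1-r}\le\log2+C4^{-i}P^2 .$$
Summing over $i$ proves the lemma. ∎

For polynomials $\Theta$ and $H$ put
$$W=\bar\varphi\,\Theta'/\varphi'+H .$$
By Theorem A.5, $\operatorname{Re}\Theta$ and $W$ represent the trace and the in-plane deviator of an equilibrium stress on $S$.

**Proposition 4.5.** *For every $N$ there are polynomials $\Theta,H$ such that $|\operatorname{Re}\Theta|\le1$ and $|W|\le1$ on $\mathbb T$, while $|W(0)|\ge c\sqrt N$.*

*Proof.* Note that $W(0)=H(0)$. Suppose that a number $P$ satisfies
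$$|H(0)|\le P\max\big\{\max_{\mathbb T}|\operatorname{Re}\Theta|,\ \max_{\mathbb T}|W|\big\}$$
for all polynomials $\Theta,H$. The choice $\Theta=0$, $H=1$ shows that $P\ge1$. It suffices to prove $N\le CP^2$.

By the Hahn–Banach and Riesz theorems there are a real measure $\rho$ and a complex measure $q$ on $\mathbb T$, each of total variation at most $P$, such that
$$H(0)=\int W\,dq-\int\Theta\,d\rho . \tag{4.6}$$
At first one obtains only the real part of this identity. Both sides are complex linear in $(\Theta,H)$, so it holds in full.

Take $\Theta=0$ in (4.6). By the theorem of F. and M. Riesz, $dq=q\,d\vartheta/2\pi$ for a function $q$ in the Hardy space $H^1$ with $q(0)=1$.

Next take $H=0$. Since $\varphi(0)=0$, the Cauchy–Pompeiu formula on discs increasing to $\mathbb D$ gives
$$\int\Theta\,d\rho=\frac1{2\pi i}\oint_{\mathbb T}\frac{\bar\varphi\,\Theta'q}{\varphi'}\,\frac{d\zeta}\zeta=\frac1\pi\int_{\mathbb D}\beta\,q\,\frac{\Theta'}\zeta\,dA .$$
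By Taylor approximation we may insert $\Theta(\zeta)=\zeta/(1-\bar z\zeta)^2$. Denote the Poisson integral of $\rho$ again by $\rho$. The identity becomes $\partial_{\bar z}\rho=T(\beta q)$, that is, $|\nabla\rho|=2|T(\beta q)|$.

Define $Z$ and $\mathcal R$ as in Lemma 4.4, and let $t\in\mathcal I$. At points outside $Z$ with $|z|=1-t$, Lemma 4.2 gives
$$t\,|T(\beta q)-q\,T\beta|\ge a|q|-\tfrac a2|q|=\tfrac a2|q| .$$
Hence $\langle(1-\mathbb 1_Z)|q|\rangle_{1-t}\le2e(t)/a$. Since $\langle|q|\rangle_{1-t}\ge1$, either $e(t)>a/4$ or $1-t\in\mathcal R$. Lemmas 4.3 and 4.4 now imply
$$(N-k_0+1)\log2\le\int_{\mathcal I}\frac{dt}t\le CP^2 .$$
As $P\ge1$, this gives $N\le CP^2$. ∎

## 5 Components with Large Interior Stress

Constants may now depend on $\lambda$ and $\mu$.

**Theorem 5.1 (Hidden Stress).** *There are $c,\delta_0>0$ with the following property. For every $0<\delta\le\delta_0$ there are a smooth shape $\Omega\in\mathcal O(1,\delta)$, with a spherical cavity bounded by $\Gamma_D$, and a smooth load $g$ on the outer surface, such that the solution of (P) with $f=0$ satisfies:*

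*i) $|\sigma|\le1$ on all of $\Gamma$;*

*ii) the von Mises stress and the largest principal stress are at least $c\sqrt{\log(1/\delta)}$ on a set of volume at least $c|\Omega|$.*

*Moreover, $|\Omega|\ge c/\log(1/\delta)$.*

*Proof.* (Step 1: the plane field.) Take $\Theta,H$ from Proposition 4.5. We may assume $\operatorname{Im}\Theta(0)=0$. Since $|\operatorname{Re}\Theta|\le1$, we then have $|\Theta(\zeta)|\le C\log(2/(1-|\zeta|))$. Put
$$\Lambda=\max_{\overline{\mathbb D}}|W|,\qquad L=8+\Lambda .$$

Let $v$ be the displacement of Theorem A.5 on $S'=\varphi(R\mathbb D)$, with potentials $\Theta\circ\varphi^{-1}$ and $H\circ\varphi^{-1}$ and with $v(0)=0$. Then
$$|\sigma(v)|\le C\ \text{ on }\partial S,\qquad |\sigma(v)(0)|\ge c\sqrt N,\qquad \max_{\overline S}|\sigma(v)|\ge c\Lambda .$$
We also have $|Dv|\circ\varphi\le C(|\Theta|+|W|)$. Integrating over $\mathbb D$ and along radii, with the help of (4.1), gives
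$$\|Dv\|_{L^4(S)}+\|v\|_{L^\infty(S)}\le CL . \tag{5.1}$$

(Step 2: the shape.) Fix a smooth function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi'>0$ on $(0,\infty)$ and $\phi(1)=1$. Let $B^*$ be the closed ball of radius $1/8$ around $x^*=(0,0,3L/4)$. Define
$$\Omega_N=\big\{(x',x_3)\in S'\times\mathbb R:\ |\varphi^{-1}(x')|^2+\phi(|x_3|-L)<1\big\}\setminus B^* .$$
This is a rod with cross section $S$, rounded ends and one cavity. Its diameter and its volume are comparable to $L$.

On $R\mathbb D$ we have $|b|\le N$ and $|b'|\le n_N$. So the first two derivatives of $\varphi$ and $\varphi^{-1}$ are bounded by $e^{CN}$. By Koebe's theorem, $S'$ contains an $e^{-CN}$-neighbourhood of $S$.

The function defining the outer surface thus has gradient at least $e^{-CN}$ on that surface, and Hessian at most $e^{CN}$ within distance $e^{-CN}$ of it. The cavity has distance at least $1/8$ from the outer surface. After enlarging $C$, every boundary point is therefore touched from both sides by balls of radius $e^{-CN}$. Dilated to diameter one, $\Omega_N$ belongs to
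$$\mathcal O\big(1,\,e^{-CN}/L\big). \tag{5.2}$$

(Step 3: the equilibrium.) Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. Put $U(x)=\chi(x_3/L)v(x')$. The force $F=\operatorname{div}\sigma(U)$ vanishes for $|x_3|\ge L/2$ and satisfies
$$|F|\le CL^{-1}(|v|+|Dv|).$$

Multiply $F$ by a smooth cutoff in $x'$ that equals one on $\overline S$. Choose its support in a neighbourhood $S''\subset S'\cap2\mathbb D$ so small that (5.1) still holds on $S''$. Let $w$ be the Kelvin potential with $\operatorname{div}\sigma(w)$ equal to this product. It is smooth, and the gradient of the Kelvin kernel is $O(|x|^{-2})$. Integrating first in the axial variable and then using Hölder's inequality, we obtain
$$|Dw(x)|\le\frac CL\int_{S''}\frac{|v|+|Dv|}{|x'-y'|}\,dy'\le C\qquad(x\in\mathbb R^3).$$

Subtract a constant so that $w(x^*)=0$. The field $w$ solves the homogeneous system in $B_1(x^*)$, so interior estimates bound it in $C^3(B^*)$. Let $w^*$ be the decaying solution of the Lamé system outside $B^*$ with $w^*=w$ on $\partial B^*$. The ball has a fixed radius, so Schauder estimates give $|Dw^*|\le C$.

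Then $u=U-w+w^*$ is a smooth equilibrium on $\overline{\Omega_N}$ that vanishes on $\partial B^*$. By (5.1),
$$|\sigma(u)(x)-\chi(x_3/L)\,\sigma(v)(x')|\le C\quad\text{on }\overline{\Omega_N}. \tag{5.3}$$
A boundary point with $\chi(x_3/L)\ne0$ has $x'\in\partial S$. Hence $|\sigma(u)|\le C$ on the whole boundary.

(Step 4: the length of the rod.) By (5.3), $\max|\sigma(u)|\ge c\Lambda-C$. Theorem 3.4 and (5.2) therefore give $L\le C\sqrt{N+\log L}$. It follows that
$$\Lambda\le L\le C\sqrt N .$$

(Step 5: conclusion.) The biharmonic field $\sigma(v)$ is now bounded by $C\sqrt N$ on $\frac14\mathbb D$. By interior gradient estimates, $|\sigma(v)|\ge c\sqrt N$ on a disc of fixed radius around $0$. For large $N$, (5.3) gives $|\sigma(u)|\ge c\sqrt N$ on the cylinder $|x_3|\le L/4$ over this disc. That cylinder fills a fixed fraction of $\Omega_N$.

The trace of $\sigma(u)$ is harmonic and hence bounded by $C$. So for large $N$ both the von Mises stress and the largest principal stress are at least $c\sqrt N$ on the cylinder.

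Dilate to diameter one, keeping the values of the stress. The new shape has volume at least $c/L^2\ge c/N$ and lies in $\mathcal O(1,e^{-C_2N})$ for a constant $C_2$. Choose $N=\lfloor C_2^{-1}\log(1/\delta)\rfloor$, divide $u$ by a constant to obtain i), and set $g=\sigma(u)\vec n$. ∎

Theorems 3.4 and 5.1 together answer our question.

**Theorem 5.2 (Sharp Growth of the Pólya Constant).** *There are $c,\delta_0>0$, depending only on $\lambda$ and $\mu$, and an absolute constant $C_*$ such that for all $M\ge1$ and $0<\delta\le\delta_0$,*
$$c\sqrt{\log(1/\delta)}\ \le\ \sup_{\Omega\in\mathcal O(M,\delta)}P(\Omega)\ \le\ C(M)+C_*\sqrt{\log(1/\delta)} .$$

**Corollary 5.3.** *Let $\bar m>2$. There is a sequence of smooth shapes of diameter one, with smooth surface loads and $f=0$, along which*
$$\max_\Gamma|\sigma|\to0,\qquad \min_\Gamma N_{det}\to\infty,\qquad 1-e^{-J^{\rm cer}}\to1 .$$

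*Proof.* In Theorem 5.1, Theorem 3.4 gives $|\sigma|\le C\sqrt{\log(1/\delta)}$. At each point of the set in ii), it follows that $\mathfrak n\cdot\sigma\mathfrak n\ge c\sqrt{\log(1/\delta)}$ for all $\mathfrak n$ in a spherical cap of fixed size. Hence
$$J^{\rm cer}\ge c\,(\log(1/\delta))^{\bar m/2-1},$$
with $c$ now depending also on $\bar m$ and $\sigma_0$. Divide the load by $\log\log(1/\delta)$ and let $\delta\to0$. ∎

## 6 Perspective on Further Research

The loads in Theorem 5.1 depend on the shape and act on its corrugated part. Their existence follows from duality, so they are not explicit. We have not decided whether the ratio can also be unbounded when all rough parts of the surface are free of traction.

Corollary 5.3 concerns the shortest life on the surface. It does not assert that the integral $J^{\rm lcf}$ stays bounded, since we have no uniform bound on the surface areas.

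The leading constant $C_*$ in Theorem 5.2 does not depend on $M$. It would be interesting to know whether $\sup_{\mathcal O(M,\delta)}P/\sqrt{\log(1/\delta)}$ converges as $\delta\to0$.

## 7 Conclusions

Without volume forces, the surface stress controls the interior stress uniformly over all convex shapes, and uniformly over each class of bounded size with a fixed cone property. It does not do so over all smooth shapes. A failure model that inspects only the surface therefore needs a geometric assumption if it is to protect the interior under arbitrary surface loads. Relaxing the cone condition costs little: the worst ratio grows exactly like the square root of the logarithm of the diameter divided by the cone height.

## Appendix: Quoted Results

**Theorem A.1 (Boundary Monotonicity and Carleson Estimate)** [5, Ch. 11]. *For $M\ge1$ there are $c_0\in(0,1/4]$ and $C$ with the following property. Let $\phi$ be $M$-Lipschitz with $\phi(0)=0$. Let $G$ be positive and harmonic in $\{z_3>\phi(z_1,z_2)\}\cap B_r(0)$ and vanish continuously on the graph. Then, in the part of this set inside $B_{c_0r}(0)$,*
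$$G\le C\,d\,\partial_3G,\qquad G\le C\,G(c_0re_3),$$
*where $d$ is the distance to the graph.*

**Theorem A.2 (Dahlberg)** [7]. *For $\Omega\in\mathcal O(M,\delta)$, the nontangential maximal function of $\mathcal HF$ has $L^2(\Gamma)$ norm at most $C(M,\delta)\|F\|_{L^2(\Gamma)}$. By the standard embedding for nontangential maximal functions, $\|\mathcal HF\|_{L^3(\Omega)}\le C(M,\delta)\|F\|_{L^2(\Gamma)}$.*

**Theorem A.3 (Gabriel)** [12]. *The superlevel sets of the Green function of a bounded convex domain in $\mathbb R^3$ are convex.*

**Theorem A.4 (Becker)** [21, Thm. 1.11]. *If $\varphi$ is holomorphic in $\mathbb D$, $\varphi'\ne0$ and $(1-|\zeta|^2)|\varphi''/\varphi'|\le1$, then $\varphi$ is injective.*

**Theorem A.5 (Kolosov–Muskhelishvili)** [17]. *Let $\Phi,\Psi$ be holomorphic functions of $z=x_1+ix_2$ on a simply connected domain. There is a smooth field $v=(v_1,v_2,0)$, independent of $x_3$, with $\operatorname{div}\sigma(v)=0$, $\sigma_{13}=\sigma_{23}=0$ and*
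$$\sigma_{11}+\sigma_{22}=4\operatorname{Re}\Phi,\qquad \sigma_{22}-\sigma_{11}+2i\sigma_{12}=2(\bar z\Phi'+\Psi),$$
$$\sigma_{33}=4\nu\operatorname{Re}\Phi,\qquad \mu(\partial_1v_2-\partial_2v_1)=4(1-\nu)\operatorname{Im}\Phi .$$
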